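\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,hyperref}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\DeclareMathOperator{\Csp}{CSP}
\DeclareMathOperator{\tow}{tow}
\DeclareMathOperator{\val}{val}
\newcommand{\NE}{\mathrm{NTIME}(2^{O(n)})}
\newcommand{\C}{\mathcal C}
\newcommand{\A}{\mathcal A}
\newcommand{\zero}{\mathbf 0}
\newcommand{\one}{\mathbf 1}
\newcommand{\num}[1]{\underline{#1}}

\title{Existential Set Constraints with a Binary Constructor\\ Capture the CSPs in $\NE$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reasoning about sets is often modelled by \emph{set constraint satisfaction problems (set CSPs)}. If the constraints use only the Boolean operations on sets, these problems are in NP, and large tractable classes are known. The set constraints of program analysis also use term constructors. We determine exactly which CSPs they express.

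Fix a finite signature with a constant and a constructor of arity at least two, and allow negation and existentially quantified variables in the definitions of constraints. We show that a CSP with finitely many relations, over an arbitrary domain, is a set CSP if and only if it can be solved in nondeterministic time $2^{O(n)}$, where $n$ is the number of constraints. No reduction is involved: the two problems have the same satisfiable instances. In particular, every CSP in NP is a set CSP of this kind. Quantifier-free definitions still yield every problem in NEXPTIME up to polynomial-time Turing equivalence. Hence tractability is undecidable for these languages, and they have no P versus NP-hard dichotomy unless $\mathrm P=\mathrm{NP}$.
\end{abstract}

\section{Introduction}

In a \emph{constraint satisfaction problem} we are given finitely many constraints on a set of variables, and we ask for values that satisfy all of them. The problem $\Csp(\Gamma)$ is obtained by fixing a \emph{constraint language} $\Gamma$, that is, a domain and a finite list of relations from which the constraints are formed. In a \emph{set CSP} the values are sets.

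Bodirsky and Hils~\cite{BH} studied the languages whose relations are defined from intersection, union and complementation. The CSPs of these languages are in NP~\cite{MO}. Extending work of Drakengren and Jonsson~\cite{DJ}, they found a maximal tractable class $\mathcal{EI}$ of such relations, and noted that membership in this class is decidable. Their results are a step towards a larger goal, which is to know which computational problems are set CSPs and which of them are tractable.

The first application that they name is program analysis. There, variables denote sets of terms, and a constraint may also contain \emph{constructors}, as in $f(X,Y)\subseteq Z$. For this setting we answer the first question completely, provided that constraints may have local variables and that some constructor has two or more arguments.

\begin{thm}\label{thm:main}
Let $F$ be a finite set of constructors that contains a constant and a symbol of arity at least two. Let $\Delta$ be any structure with a finite relational signature. Then the following are equivalent.
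\begin{enumerate}
\item $\Csp(\Delta)$ can be solved in nondeterministic time $2^{O(n)}$, where $n$ is the number of constraints.
\item $\Csp(\Delta)=\Csp(\Gamma)$ for a language $\Gamma$ over the sets of $F$-terms whose relations have existential definitions from the Boolean operations and the constructors.
\end{enumerate}
In (2), one quantified variable per definition suffices, and the only negations needed are non-emptiness conditions.
\end{thm}

The theorem applies to every CSP in NP, for instance to temporal and phylogeny constraints and to linear inequalities over the integers. Each of them is turned into a system of set constraints by replacing every constraint with a fixed gadget.

That (2) implies (1) follows from known results. The converse does not follow from the NEXPTIME-completeness of set constraints. An ordinary reduction sees the whole instance, so it can number the variables and lay out a memory of the right size. A gadget sees one constraint, and the construction has to remain correct when constraints are added or deleted and when variables are identified. Indeed, set constraints \emph{without} negation are NEXPTIME-complete as well~\cite{BGW}, and yet their gadgets cannot even express that a directed graph is acyclic (Proposition~\ref{prop:negation}).

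\paragraph{Contributions and Outline.}
Section~\ref{sect:languages} introduces the languages and proves the upper bound. In Section~\ref{sect:automata} we show that set constraints can simulate \emph{broadcast automata}, in which each constraint of the instance is one memory cell. Such an automaton can learn that a cell is present, but never that a cell is absent. Its memory is therefore unreliable, since cells can be skipped without notice.

The main idea is to detect these losses by a tower of counters whose height is recorded along a path in the instance. This works because every minimal unsatisfiable instance, of any CSP, contains a path that is long enough (Section~\ref{sect:paths}). The resulting algorithm is given in Section~\ref{sect:algorithm}.

In Section~\ref{sect:universality} we prove Theorem~\ref{thm:main} and turn to quantifier-free definitions, the format used in~\cite{BH}. For these we obtain equivalence instead of equality. Every problem in NEXPTIME is polynomial-time Turing equivalent to the CSP of a quantifier-free language over $F$, and the tractable languages cannot be recursively enumerated. We do not classify the constructor-free languages of~\cite{BH}.

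\subsection*{Application Areas and Related Literature}

\paragraph{Set Constraints for Program Analysis.}
See~\cite{Aiken} for a survey. Satisfiability of systems of inclusions is NEXPTIME-complete~\cite{BGW}, and Aiken, Kozen, Vardi and Wimmers~\cite{AKVW} determined how the complexity depends on the arities of the constructors. With negated inclusions the problem is decidable~\cite{AKW} and still in NEXPTIME~\cite{CP,Stefansson}. These results give the worst-case complexity of the formalism, but do not say which problems its finite sublanguages express.

\paragraph{Non-Dichotomy.}
Every CSP over a finite domain is in P or NP-complete~\cite{Bulatov,Zhuk}. In contrast, Bodirsky and Grohe~\cite{BG} showed that every decision problem is polynomial-time Turing equivalent to a CSP over an infinite domain. For recent work on the range of complexities of $\omega$-categorical CSPs see~\cite{BBHS,GR}. In this line of work a structure is built to have a desired complexity. In Theorem~\ref{thm:main} the underlying structure is fixed, and the set of satisfiable instances is prescribed.

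\paragraph{Descriptive Complexity.}
The closest statements that we know characterize homomorphism-closed queries. Feder and Vardi~\cite{FV} treated SNP and Datalog. Rudolph and Thomazo~\cite{RT} showed that existential rules express exactly the recursively enumerable homomorphism-closed queries, and Bourgaux et al.~\cite{BCKRT} proved an analogue for the decidable ones. Existential rules can create unbounded reliable memory, whereas we have a constant number of bits per constraint.

\paragraph{Techniques.}
Our automata are a variant of broadcast protocols~\cite{EN}. Ruling out losses by running a fast-growing computation forwards and then backwards is an idea from the verification of lossy channel systems~\cite{Schnoebelen}, and nested counters go back to Stockmeyer~\cite{Stockmeyer}. Lemma~\ref{lem:chain} is a quantitative form of the fact that there are finitely many cores of bounded tree-depth~\cite{NO}.

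\section{Constraint Satisfaction Problems}

Throughout, $\tau$ is a finite relational signature whose symbols have arities between $1$ and $k$. A \emph{constraint} is an expression $R(x_1,\dots,x_r)$, where $R\in\tau$ has arity $r$ and the $x_i$ are variables. An \emph{instance} is a finite set of constraints. Let $\Delta$ be a $\tau$-structure with a non-empty, possibly infinite, domain. We identify $\Csp(\Delta)$ with the set of instances that have a satisfying assignment in $\Delta$, and call every set of this form a \emph{CSP}.

A \emph{homomorphism} from an instance $\Phi$ to an instance $\Psi$ is a map between their variables that sends each constraint of $\Phi$ to a constraint of $\Psi$. The \emph{incidence graph} of $\Phi$ joins each constraint to the variables that occur in it. Connectedness and components refer to this graph. Every CSP $\C$ contains the empty instance and has the following two properties.
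\begin{itemize}
\item[(H)] If $\Phi$ has a homomorphism to some $\Psi\in\C$, then $\Phi\in\C$.
\item[(U)] An instance is in $\C$ if and only if all its components are.
\end{itemize}

We say that $\C$ is in $\NE$ if it is accepted by a nondeterministic Turing machine that takes $2^{O(n)}$ steps on instances with $n$ constraints. Variables are numbered consecutively, so such an instance has $O(n\log n)$ bits. Hence every CSP in NP is in $\NE$.

\section{Set Constraint Languages with Constructors}
\label{sect:languages}

Fix a finite set $F$ of function symbols that contains a constant $a$ and a symbol $f$ of arity at least two. Let $H$ be the set of ground terms over $F$. The structure $\mathfrak S_F$ has the domain $\mathcal P(H)$ and the Boolean operations $\sqcap,\sqcup,c,\zero,\one$. For each $g\in F$ it also has the operation
$$g(X_1,\dots,X_r)=\{g(t_1,\dots,t_r)\mid t_1\in X_1,\dots,t_r\in X_r\}.$$
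In particular, a ground term denotes the corresponding singleton. We write $X\sqsubseteq Y$ for $X\sqcap Y=X$.

\begin{defn}
A \emph{set constraint language over $F$} is a structure with domain $\mathcal P(H)$ and finitely many relations, each of which has an existential first-order definition in $\mathfrak S_F$. The language is \emph{quantifier-free} if the definitions are.
\end{defn}

Without constructors, the quantifiers would not give any new CSPs. This is because all infinite Boolean algebras satisfy the same existential sentences~\cite{MO}, and the atomless ones have quantifier elimination. So the constructor-free case of our definition gives precisely the set CSPs of~\cite{BH}.

We abbreviate $f(X,Y,a,\dots,a)$ by $\langle X,Y\rangle$, and $\langle X,a\rangle$ by $w(X)$.

\begin{ex}
The equation $N=a\sqcup w(N)$ has the unique solution $\{a,w(a),w^2(a),\dots\}$. The non-empty sets $X\sqsubseteq N$ with $w(X)\sqsubseteq X$ are the final segments of this sequence. Strict inclusion between such sets is a set constraint language whose CSP equals $\Csp(\mathbb Q;<)$.
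\end{ex}

Negation cannot be avoided in this example.

\begin{prop}\label{prop:negation}
If $R$ has an existential positive definition in $\mathfrak S_F$, then $\Csp(\mathcal P(H);R)\neq\Csp(\mathbb Q;<)$.
\end{prop}
\begin{proof}
In the product topology, $\mathcal P(H)$ is compact and metrizable, and all operations of $\mathfrak S_F$ are continuous. So $R$ is closed. If every acyclic instance is satisfiable, then compactness gives sets $X_1,X_2,\dots$ with $R(X_i,X_j)$ for all $i<j$. The limit $X$ of a convergent subsequence satisfies $R(X,X)$.
\end{proof}

For the upper bound we use the \emph{nonlinear reachability problem} of~\cite{AKW}. Its input is a list of inequalities $p_j\le q_j$. Each $p_j$ is a sum of distinct variables, no variable occurs in two of the $p_j$, and each $q_j$ is a polynomial with coefficients in $\mathbb N$. Initially all variables are $0$. A variable may be increased by one unless it occurs in some $p_j$ whose current value equals that of $q_j$. The question is whether a given variable can become positive.

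\begin{thm}[Stef\'ansson~\cite{Stefansson}]\label{thm:nrp}
The nonlinear reachability problem is in NP.
\end{thm}

We repeat the reduction of~\cite{AKW}, because we need the exponent to be linear.

\begin{prop}\label{prop:upper}
If $\Gamma$ is a set constraint language over $F$, then $\Csp(\Gamma)$ is in $\NE$.
\end{prop}
\begin{proof}
Replace each constraint by its definition, with fresh variables for the quantified ones. Guess truth values for the equations that make all definitions true, and introduce a variable for every subexpression. We obtain a set $V$ of $O(n)$ variables, some equations with at most one operation symbol each, and some disequations $X\neq Y$.

An assignment is the same as a labelling of each term by the set of variables that contain it. Whether a term violates one of the equations depends only on its root symbol $g$, the labels $\ell_1,\dots,\ell_r$ of its arguments, and its own label $\ell$. If it violates none, we call $(g,\ell_1,\dots,\ell_r,\ell)$ a \emph{rule}.

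Guess the set $T\subseteq\mathcal P(V)$ of labels that occur in a solution. Check that for every disequation $X\neq Y$ some label in $T$ contains exactly one of $X$ and $Y$. Also check that every tuple $(g,\ell_1,\dots,\ell_r)$ with labels in $T$ extends to a rule with $\ell\in T$. Then every labelling of a subterm-closed set that follows the rules and uses labels from $T$ extends to $H$, by induction on terms. It remains to decide whether some finite subterm-closed set has such a labelling in which all labels of $T$ occur.

Build this set one term at a time. For each rule $\rho$ over $T$, let $x_\rho$ count the terms built with $\rho$, and let $n_\ell$ be the sum of all $x_\rho$ where $\rho$ ends in $\ell$. A new term with root $g$ and argument labels $\ell_1,\dots,\ell_r$ is available if and only if the inequality
$$\textstyle\sum_{\ell} x_{(g,\ell_1,\dots,\ell_r,\ell)}\le n_{\ell_1}\cdots n_{\ell_r}$$
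is strict. Enumerate $T$ as $\ell^1,\dots,\ell^{|T|}$, and add the inequalities $y_1\le n_{\ell^1}$ and $y_j\le y_{j-1}n_{\ell^j}$ for $j>1$. Then the required set exists if and only if $y_{|T|}$ can become positive. This system has size $2^{O(n)}$, so Theorem~\ref{thm:nrp} concludes the proof.
\end{proof}

\section{Broadcast Automata}
\label{sect:automata}

A \emph{fact} is a constraint $\alpha=R(p_1,\dots,p_r)$ whose variables are natural numbers. We put $p_i:=p_r$ for $r<i\le k$. For $u\in\mathbb N$, let $\gamma(\alpha,u)\in\{<,=,>\}^k$ list how $p_1,\dots,p_k$ compare with $u$.

\begin{defn}
A \emph{broadcast automaton} $\A$ consists of
\begin{itemize}
\item a finite set $Q$ of states, with an initial state $q_R$ for each $R\in\tau$;
\item finitely many \emph{instructions} $\iota$, each with a map $\delta_\iota\colon Q\times\{<,=,>\}^k\to Q$;
\item a map $\delta_b\colon Q^3\to Q$ for each $b\in\{0,1\}^3$;
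\item a set $G\subseteq Q$ of \emph{confirming} states and a set $E\subseteq Q$ of \emph{error} states.
\end{itemize}
\emph{Histories} $s$, and the state $\alpha[s]$ of a fact $\alpha$ after $s$, are defined inductively.
\begin{itemize}
\item The empty history is $\varepsilon$, and $\alpha[\varepsilon]=q_R$ where $R$ is the symbol of $\alpha$.
\item For $u\in\mathbb N$ there is a history $\iota(s,u)$, after which $\alpha$ has state $\delta_\iota(\alpha[s],\gamma(\alpha,u))$.
\item The \emph{join} $b(s_1,s_2,s_3)$ is a history, after which $\alpha$ has state $\delta_b(\alpha[s_1],\alpha[s_2],\alpha[s_3])$.
\end{itemize}
\end{defn}

\begin{defn}\label{def:accept}
Let $B$ be a finite non-empty set of facts. An \emph{oracle} is a map $\Lambda$ from histories to $\{0,1\}$. The \emph{feasible} histories for $B$ and $\Lambda$ are defined inductively as well. The history $\varepsilon$ is feasible. Another history $s$ is feasible if $\alpha[s]\in G$ for some $\alpha\in B$, and
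\begin{itemize}
\item $s=\iota(s',u)$ where $s'$ is feasible, or
\item $s=b(s_1,s_2,s_3)$ where $s_i$ is feasible and $\Lambda(s_i)=b_i$ for $i=1,2,3$.
\end{itemize}
The automaton \emph{accepts} $B$ if there is an oracle such that $\alpha[s]\notin E$ for all $\alpha\in B$ and all feasible $s$.
\end{defn}

Enlarging $B$ can only create feasible histories. So non-empty subsets of accepted sets are accepted.

\begin{prop}\label{prop:translate}
From a broadcast automaton $\A$ one can compute a set constraint language $\Gamma$ over $F$ with signature $\tau$ such that a non-empty connected instance is in $\Csp(\Gamma)$ if and only if it has a homomorphism to a set of facts accepted by $\A$.

Each relation $R$ of $\Gamma$ is defined by a formula $\exists Y\,\psi_R(X_1,\dots,X_r,Y)$, where $\psi_R$ is a conjunction of equations and non-emptiness conditions. Among the solutions of all the $\psi_R$, the value of $Y$ determines $(R,X_1,\dots,X_r)$ and is determined by it, and no value of $Y$ is also a value of some $X_i$.
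\end{prop}
\begin{proof}
We first explain how one set stores $m:=4+k+|Q|$ sets. Every term is of the form $w^j(t)$ for a unique $j\geq 0$ and a unique $t\notin w(\one)$. So the sets $H_j:=w^j(c(w(\one)))$ partition $H$. For $1\le j\le m$, the $j$-th \emph{track} of $X$ is $w^{m-j}(X\sqcap H_j)$. Taking tracks is a bijection between the subsets of $H_1\sqcup\dots\sqcup H_m$ and the $m$-tuples of subsets of $H_m$.

Put $o:=w^m(a)$ and $[X,X']:=w^m(\langle X,X'\rangle)$. On the terms of $H_m$, the operation $[\cdot,\cdot]$ is injective and takes values in $H_m\setminus\{o\}$. Define \emph{numerals} by $\num 0:=o$ and $\num{p+1}:=[\num p,o]$. Assign distinct numerals $\num R$, $\num\iota$, $\num b$ to the relation symbols, the instructions, and the triples $b$. We identify histories with terms in $H_m$ by
$$\varepsilon=o,\qquad \iota(s,u)=[[s,\num u],\num\iota],\qquad b(s_1,s_2,s_3)=[[s_1,[s_2,s_3]],\num b].$$

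Denote the tracks of $Y$ by $A,L,N,T,P_1,\dots,P_k$ and $S_q$ for $q\in Q$, in this order. We abbreviate
\begin{align*}
U_{i,<}&:=[P_i,o], & U_{i,=}&:=P_i\sqcap c([P_i,o]), & U_{i,>}&:=N\sqcap c(P_i),\\
U_\gamma&:=U_{1,\gamma_1}\sqcap\dots\sqcap U_{k,\gamma_k}, & A_1&:=A\sqcap L, & A_0&:=A\sqcap c(L).
\end{align*}
Let $S_G$ and $S_E$ be the unions of the $S_q$ over $q\in G$ and over $q\in E$, respectively. The formula $\psi_R$ is the conjunction of the following conditions.
\begin{enumerate}
\item The sets $X_1,\dots,X_r,Y$ are contained in $H_1\sqcup\dots\sqcup H_m$. The tracks of $X_i$ are $A,L,P_i,\zero,\dots,\zero$. Moreover $T=\num R$, and $P_i=P_r$ for $i>r$.
\item $N=o\sqcup[N,o]$, and for all $i$ we have $[P_i,o]\sqsubseteq P_i\sqsubseteq N$ and $P_i\neq\zero$.
\item For every $q\in Q$, with $O_q:=o$ if $q=q_R$ and $O_q:=\zero$ otherwise,
$$S_q=O_q\ \sqcup\bigsqcup_{\delta_\iota(q',\gamma)=q}[[S_{q'},U_\gamma],\num\iota]\ \sqcup\bigsqcup_{\delta_b(q_1,q_2,q_3)=q}[[S_{q_1},[S_{q_2},S_{q_3}]],\num b].$$
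\item $o\sqsubseteq A$, and
$$S_G\sqcap\Big(\bigsqcup_\iota[[A,N],\num\iota]\ \sqcup\ \bigsqcup_b[[A_{b_1},[A_{b_2},A_{b_3}]],\num b]\Big)\sqsubseteq A.$$
\item $S_E\sqcap A=\zero$.
\end{enumerate}
Condition (2) says that $N$ is the set of numerals and that $P_i=\{\num u\mid u\ge p_i\}$ for some $p_i\in\mathbb N$. We call $p_i$ the \emph{name} of $X_i$. Let $\alpha$ be the fact $R(p_1,\dots,p_r)$. Then $U_\gamma$ consists of the numerals $\num u$ with $\gamma(\alpha,u)=\gamma$. By induction on terms, (3) has a unique solution, in which $S_q$ is the set of histories $s$ with $\alpha[s]=q$. Together with (1), this proves the last sentence of the proposition; note that the fourth track is non-empty for $Y$ and empty for $X_i$.

Now let $\Phi$ be non-empty and connected. In a solution of $\Phi$, all variables have the same first two tracks $A$ and $L$. The names give a homomorphism from $\Phi$ onto a set $B$ of facts. Let $\Lambda$ be the characteristic function of $L$. By (4), every history that is feasible for $B$ and $\Lambda$ lies in $A$. By (5), the automaton accepts $B$.

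Conversely, suppose that $\Phi$ has a homomorphism $h$ to a set $B$ that is accepted with the oracle $\Lambda$. Let $A$ be the set of feasible histories and $L:=\Lambda^{-1}(1)$. Assign to each variable $x$ the set with tracks $A,L,\{\num u\mid u\ge h(x)\},\zero,\dots,\zero$. For each constraint, choose $Y$ according to (1)--(3). Then (4) and (5) hold by Definition~\ref{def:accept}.
\end{proof}

\section{Long Paths in Minimal Instances}
\label{sect:paths}

A \emph{chain of length $h$} in an instance is a simple path $\alpha_1,v_1,\dots,\alpha_h,v_h$ in the incidence graph, where the $\alpha_t$ are constraints and the $v_t$ are variables. Let $\tow(0):=1$ and $\tow(j+1):=2^{\tow(j)}$.

\begin{lem}\label{lem:chain}
There is an integer $\kappa\geq 1$, depending only on $\tau$, with the following property. Let $K$ be a non-empty connected instance that has no homomorphism to a proper subset of itself. Then $K$ has a chain of some length $h\ge1$ such that $|K|\le\tow(\kappa h-1)$.
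\end{lem}
\begin{proof}
Let $h$ be the maximal length of a chain. Take a depth-first search tree of the incidence graph. Every edge of the graph joins a vertex to one of its ancestors, and every branch has at most $D:=2h+2$ vertices.

The \emph{label} of a vertex $x$ records whether $x$ is a variable, and otherwise its relation symbol. It also lists all pairs $(d,i)$ such that, of $x$ and its ancestor at depth $d$, one is the $i$-th argument of the other. There are at most $\lambda:=(|\tau|+1)2^{kD}$ labels. The \emph{type} of $x$ consists of its label and the set of types of its children.

We claim that distinct siblings $x,x'$ have distinct types. Otherwise we can define, from the top down, a map $g$ from the subtree of $x$ to the subtree of $x'$ that preserves types and the child relation. Extend $g$ by the identity. If $y$ is the ancestor of $z$ at depth $d$, then $g(y)$ is the ancestor of $g(z)$ at depth $d$. Since $g$ preserves labels, it follows that $g$ sends the $i$-th argument of a constraint $\alpha$ to the $i$-th argument of $g(\alpha)$, and that $\alpha$ and $g(\alpha)$ have the same symbol. So $g$ is a homomorphism from $K$ to $K$. Its image omits the vertex $x$, and hence omits at least one constraint. This is a contradiction.

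Let $N_0:=0$ and $N_{j+1}:=\lambda2^{N_j}$. There are at most $N_D$ types, so by the claim the tree has at most $(N_D+1)^D$ vertices. If $\lambda$ and $N_j$ are at most $\tow(i)$, then $N_{j+1}\le\tow(i+2)$. Therefore $|K|\le\tow(O(D))$, where the constant depends only on $\tau$. As $D\le4h$, the statement follows.
\end{proof}

\section{Algorithm for Broadcast Automata}
\label{sect:algorithm}

Let $\C$ be a CSP in $\NE$. In this section we construct an automaton that accepts a non-empty set of facts if and only if it lies in $\C$. The oracle has to supply a satisfying assignment for a large propositional formula, one bit per history. The automaton looks for three bits that violate a clause.

Order the facts lexicographically, first by symbol and then by arguments. The \emph{code} of a finite set $K$ of facts lists their symbols in this order. In addition, for any two argument positions of any two facts, it has a bit that says whether the arguments are equal. The code determines $K$ up to renaming of variables. We need the following succinct form of the Cook--Levin theorem (compare~\cite{PY}).

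\begin{lem}\label{lem:cook}
There are a constant $d$, a deterministic Turing machine $M$, and for each set $K$ of $n\geq1$ facts a 3CNF formula $\varphi_K$ with variables $x_z$, $z\in\{0,1\}^{dn}$, such that the following hold.
\begin{enumerate}
\item $\varphi_K$ is satisfiable if and only if $K\in\C$.
\item Given $z_1,z_2,z_3$, a triple $b\in\{0,1\}^3$, and read-only access to the code of $K$, the machine $M$ decides in space $O(n)$ whether $(x_{z_1}\neq b_1)\vee(x_{z_2}\neq b_2)\vee(x_{z_3}\neq b_3)$ is a clause of $\varphi_K$.
\end{enumerate}
\end{lem}
\begin{proof}
Pad the code of $K$ to length $2^{en}$. For a sufficiently large constant $e$, the padded codes of members of $\C$ form a language in NP. Fix a logarithmic-space reduction from this language to 3SAT, and let $\varphi_K$ be its output. This formula has $2^{O(n)}$ variables. The machine $M$ simulates the reduction in space $O(n)$, and compares each clause that is produced with the given one.
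\end{proof}

\paragraph{Basic Commands.}
We describe the automaton as a nondeterministic program, and call the facts in $B$ \emph{cells}. The state of a cell consists of its relation symbol, a fixed number of finite registers, and a copy of a finite control state that is the same in all cells. An instruction that is not permitted in the current control state is confirmed by no cell.

In one step the program can announce a number $u$, let all cells update their registers, and \emph{check} that some cell satisfies a condition on its registers. If no cell does, the history is not feasible. This gives the following commands.
\begin{itemize}
\item \emph{Select a cell.} Guess a symbol and announce $k$ numbers, which together describe a fact. Every cell records whether it precedes, equals, or follows this fact. Check that some cell equals it. This cell can now be marked and modified. A uniquely marked cell can be read, by guessing its contents and checking the guess.
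\item \emph{Compare arguments.} Announce a number and check that it is the $i$-th argument of a uniquely marked cell. Every cell now knows which of its own arguments are equal to that one.
\end{itemize}
Both commands are exact in every feasible history.

Each cell has a \emph{tape bit}, and the cells where it is set form the \emph{tape}. The third command is unreliable.
\begin{itemize}
\item \emph{Sweep over a marked set $W$ of tape cells.} Select tape cells of $W$ in increasing order, reading and rewriting each of them, and stop at any time. Then remove from the tape all cells of $W$ that were not selected.
\end{itemize}
A cell that is removed from the tape is \emph{lost}. A sweep that loses no cell is a correct left-to-right pass over $W$, and it is always possible to sweep in this way.

Each cell also has a \emph{digit} in $\{0,1\}$. For a non-empty set $W$ of cells, let $\val(W)\in\{1,\dots,2^{|W|}\}$ be one plus the binary number formed by their digits, least significant digit first.
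\begin{itemize}
\item \emph{Loop by $W$.} Copy the digits of $W$ to a scratch register. Then alternate between executing the body of the loop and decrementing the copy by a sweep over $W$. Stop when a sweep reads only zeros.
\end{itemize}
The body is always executed at least once. If no cell of $W$ is lost, it is executed exactly $\val(W)$ times.

\paragraph{The Program.}
The \emph{permanent} registers of a cell are its tape bit, its digit, a \emph{leader} bit, a \emph{top} bit, and a \emph{link}. The bits are initially $0$, and the link is initially \emph{blank}. Later the link may be \emph{cancelled}, or it may be a pair $(i,j)$. In the latter case the $j$-th argument of the cell is its \emph{exit}, and if $i\neq0$ the $i$-th argument is its \emph{entry}. At most one cell, the \emph{top cell}, has its top bit set. A command that refers to the top cell checks that there is one.

Figure~\ref{fig:sub} shows four subroutines. Push and Pop maintain a counter along a chain. Grow appends a block to the tape, whose length is given by the digits of the previous block. Recount verifies the length of a block.

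\begin{figure}[ht]
\begin{center}\small
\fbox{\begin{tabular}{l}
Push\\
\quad Select a cell $\alpha$ with blank link, and guess positions $i,j$.\\
\quad In the first call, set $i:=0$.\\
\quad In later calls, check that argument $i$ of $\alpha$ is the exit of the top cell.\\
\quad Cancel the link of every cell whose exit is argument $j$ of $\alpha$.\\
\quad Give $\alpha$ the link $(i,j)$, and make it the top cell.\\[1mm]
Pop\\
\quad Select a cell whose exit is the entry of the top cell, and make it the top cell.\\[1mm]
Grow\\
\quad Loop by the most recent block:\\
\qquad Select a cell that follows all cells ever put on the tape.\\
\qquad Put it on the tape, and guess its digit.\\
\quad These cells form a new block. The first of them is made a leader.\\[1mm]
Recount\\
\quad Select a leader on the tape that precedes the leader chosen previously.\\
\quad $W':=$ the tape cells from the new leader up to, but excluding, the previous one.\\
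\quad Loop by $W'$:\\
\qquad Select a tape cell of $W$ that has not yet been selected in this loop.\\
\quad $W:=W'$.
\end{tabular}}
\end{center}
\caption{Subroutines.}\label{fig:sub}
\end{figure}

Figure~\ref{fig:main} shows the automaton $\A$. Its error states are those whose control state is \emph{error}. A join is permitted only between three histories that have completed Build with the same $\rho$. The \emph{address} of such a history is the string of address bits on its tape.

In Test, each tape cell holds a constant number of tape symbols of $M$. A step of $M$ is simulated by sweeps that guess and verify the next configuration. A bit of the code is read by marking the cells concerned and inspecting their symbols or comparing their arguments. Test writes only to scratch registers, except that its sweeps may lose cells. If none is lost, it simulates $M$ correctly on the set of facts that forms the tape.

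\begin{figure}[ht]
\begin{center}\small
\fbox{\begin{tabular}{l}
Build\\
\quad Guess $\rho\in\{0,\dots,\kappa-1\}$.\\
\quad Select a cell, put it on the tape, and guess its digit.\\
\quad This cell is the first block, and it is a leader.\\
\quad Push, and then call Grow $\rho$ times.\\
\quad Any number of times: Push, and then call Grow $\kappa$ times.\\
\quad Sweep over the tape, and guess $d$ address bits for each cell.\\[1mm]
Join $b(s_1,s_2,s_3)$\\
\quad A cell whose permanent registers agree in $s_1,s_2,s_3$ keeps them,\\
\qquad and stores its address bits from all three histories.\\
\quad Every other cell cancels its link and clears its other permanent registers.\\[1mm]
Test\\
\quad Simulate $M$ on the three addresses and $b$. Continue only if $M$ accepts.\\[1mm]
Audit\\
\quad Select a leader on the tape. $W:=$ the tape cells from this leader onwards.\\
\quad Call Recount $\rho$ times.\\
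\quad While the top cell has an entry: Pop, and then call Recount $\kappa$ times.\\
\quad Check that the leader chosen last is still on the tape.\\
\quad Enter the control state \emph{error}.
\end{tabular}}
\end{center}
\caption{The automaton $\A$.}\label{fig:main}
\end{figure}

The next lemma shows that an error is never caused by a loss of memory.

\begin{lem}\label{lem:audit}
Consider a feasible history that ends in the control state error, and let $b(s_1,s_2,s_3)$ be its unique join. Then for each $i$, every cell that is put on the tape during $s_i$ is still on the tape when Audit starts.
\end{lem}
\begin{proof}
Fix $i$, and follow the run through $s_i$, the join, Test, and Audit. Along this run, a lost cell never returns to the tape, and a cell keeps its digit and leader bit while it is on the tape. The join creates no new entry, exit, or top cell.

Suppose that $s_i$ pushes the cells $\alpha_1,\dots,\alpha_h$ with the exits $v_1,\dots,v_h$. These cells are distinct. The run creates blocks $K_0<K_1<\dots<K_\ell$, where $\ell=\rho+\kappa(h-1)$. The first cell of each block is its only leader.

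We first count the calls of Pop. If the top cell is $\alpha_t$ with $t\geq2$, then Pop moves to some $\alpha_{t'}$ whose link is not cancelled and which satisfies $v_{t'}=v_{t-1}$. We have $t'\ge t-1$, since otherwise this link would have been cancelled when $\alpha_{t-1}$ was pushed. The while loop ends only at $\alpha_1$. So there are at least $h-1$ calls of Pop, and at least $\ell$ calls of Recount.

Audit therefore chooses at least $\ell+1$ leaders, in strictly decreasing order. They must be the leaders of $K_\ell,\dots,K_0$. So there are exactly $\ell$ calls of Recount. Denote them, in the order of execution, by $C_\ell,\dots,C_1$. In $C_j$ we have $W\subseteq K_j$, and $W'$ consists of the cells of $K_{j-1}$ that are on the tape.

Let $t_j$ be the moment when $C_j$ starts, and let $t_0$ be the end of Audit. We show by induction on $j$ that all cells of $K_j$ are on the tape at $t_j$. For $j=0$ this is the final check, since $K_0$ has only one cell.

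Let $j\geq1$. By the induction hypothesis, no cell of $K_{j-1}$ is lost before $C_j$ ends. So the loop that created $K_j$ and the loop in $C_j$ were both executed exactly $\val(K_{j-1})$ times. Hence $C_j$ selects $|K_j|$ distinct tape cells of $K_j$, and all of them were on the tape at $t_j$. Since no $t_j$ precedes the start of Audit, the lemma follows.
\end{proof}

\begin{thm}\label{thm:automaton}
The automaton $\A$ accepts a finite non-empty set $B$ of facts if and only if $B\in\C$.
\end{thm}
\begin{proof}
Suppose first that $B\in\C$. By (H), every non-empty $K\subseteq B$ is in $\C$, so we can fix a satisfying assignment $\beta_K$ of $\varphi_K$. If $s$ has completed Build with a non-empty tape $K$ and address $z$, put $\Lambda(s):=\beta_K(x_z)$. For all other histories put $\Lambda(s):=0$.

Assume for contradiction that a feasible history ends in an error, and let $b(s_1,s_2,s_3)$ be its join. By Lemma~\ref{lem:audit}, the three histories $s_i$ end with the same tape $K$, and no cell is lost in the join or during Test. So $M$ is simulated correctly on their addresses $z_1,z_2,z_3$. Hence
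$$(x_{z_1}\neq b_1)\vee(x_{z_2}\neq b_2)\vee(x_{z_3}\neq b_3)$$
is a clause of $\varphi_K$. But the join is feasible, so $b_i=\Lambda(s_i)=\beta_K(x_{z_i})$ for all $i$. This contradicts the choice of $\beta_K$.

Now suppose that $B\notin\C$, and let $K$ be a minimal subset of $B$ that is not in $\C$. It suffices to show that $K$ is not accepted. The set $K$ is non-empty, it is connected by (U), and by (H) it has no homomorphism to a proper subset. By Lemma~\ref{lem:chain}, it has a chain $\alpha_1,v_1,\dots,\alpha_h,v_h$ with $n:=|K|\le\tow(\kappa h-1)$.

Split $K$ into consecutive blocks $K_0,\dots,K_\ell$, where $|K_j|=\tow(j)$ for $j<\ell$ and $1\le|K_\ell|\le\tow(\ell)$. Then $\ell\le\kappa h-1$, so $\ell=\rho+\kappa(h'-1)$ with $0\le\rho<\kappa$ and $1\le h'\le h$. Since $|K_j|\le2^{|K_{j-1}|}$, we can fix digits with $\val(K_{j-1})=|K_j|$ for $1\le j\le\ell$.

For every $z\in\{0,1\}^{dn}$, Build has a feasible run $s_z$ without losses that creates these blocks and digits, pushes $\alpha_1,\dots,\alpha_{h'}$ with the exits $v_1,\dots,v_{h'}$, and writes the address $z$. No link is cancelled, because the $v_t$ are distinct. We choose these runs so that they differ only in the address.

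Let $\Lambda$ be any oracle. Since $\varphi_K$ is unsatisfiable, the assignment $x_z\mapsto\Lambda(s_z)$ violates a clause. Let $x_{z_1},x_{z_2},x_{z_3}$ be its variables, and put $b_i:=\Lambda(s_{z_i})$. The join $b(s_{z_1},s_{z_2},s_{z_3})$ is feasible and keeps all permanent registers. Continue it without losses. In Test the machine $M$ accepts. In Audit we choose the leaders of $K_\ell,\dots,K_0$ and pop back along the chain, and all checks succeed. So an error is reached, and $K$ is not accepted.
\end{proof}

\section{Universality}
\label{sect:universality}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The implication from (2) to (1) is Proposition~\ref{prop:upper}. For the converse, let $\C:=\Csp(\Delta)$. Let $\A$ be the automaton of Theorem~\ref{thm:automaton}, and let $\Gamma$ be obtained from $\A$ by Proposition~\ref{prop:translate}. A non-empty connected instance is in $\Csp(\Gamma)$ if and only if it has a homomorphism to a set of facts in $\C$. Every instance is isomorphic to a set of facts, so by (H) this holds if and only if the instance itself is in $\C$. Both CSPs satisfy (U), and hence they are equal.
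\end{proof}

The theorem can be phrased with a single finite language. Let $\mathfrak T_F$ be the structure on $\mathcal P(H)$ whose relations are
$$Z=X\sqcap Y,\qquad Y=c(X),\qquad Z=\langle X,Y\rangle,\qquad X=a,\qquad X\neq\zero.$$
Recall that a \emph{primitive positive} formula is an existentially quantified conjunction of atomic formulas.

\begin{cor}
A CSP is in $\NE$ if and only if it is the CSP of a structure whose relations have primitive positive definitions in $\mathfrak T_F$.
\end{cor}
\begin{proof}
Express $\sqcup,\zero,\one$ by $\sqcap$, $c$ and $a$, and introduce a quantified variable for each subexpression of $\psi_R$. The converse follows from Proposition~\ref{prop:upper}.
\end{proof}

We next remove the quantifiers. This changes the signature, but not the complexity.

\begin{prop}\label{prop:qf}
For every CSP $\C$ in $\NE$ there is a quantifier-free set constraint language $\Gamma'$ over $F$ such that $\Csp(\Gamma')$ and $\C$ are polynomial-time Turing equivalent. If $\C$ is in NP, then so is $\Csp(\Gamma')$.
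\end{prop}
\begin{proof}
Let the relations of $\Gamma'$ be defined by the formulas $\psi_R(X_1,\dots,X_r,Y)$ from the proof of Theorem~\ref{thm:main}. An instance of $\C$ is translated by giving each constraint a fresh last argument.

For the converse we use the last sentence of Proposition~\ref{prop:translate}. An instance of $\Csp(\Gamma')$ is unsatisfiable if some variable is the last argument of two different relations, or occurs both as a last argument and in another position. Otherwise, whenever two constraints have the same last argument, we identify their remaining arguments position by position. Then we delete all last arguments. The resulting $\tau$-instance is in $\C$ if and only if the given instance is satisfiable.
\end{proof}

\begin{thm}\label{thm:rich}
For every problem $\mathcal L$ in NEXPTIME there is a quantifier-free set constraint language over $F$ whose CSP is polynomial-time Turing equivalent to $\mathcal L$. If $\mathrm P\neq\mathrm{NP}$, then some such CSP is in NP, but neither in P nor NP-complete.
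\end{thm}
\begin{proof}
By padding, we may assume that $\mathcal L$ is a set of non-empty binary words in $\NE$. We encode words by paths, in the spirit of~\cite{BG}. The path of a word $u$ has the vertices $0,\dots,|u|$, and the pair $(i-1,i)$ lies in the binary relation $R_{u_i}$. Vertex $0$ may be marked by a unary relation \emph{First}, and vertex $|u|$ by a unary relation \emph{Last}. Let $\Delta$ be the disjoint union of all paths with at most one mark, and of the paths with both marks for the words in $\mathcal L$.

A connected instance is satisfiable in $\Delta$ if and only if the following conditions hold.
\begin{itemize}
\item Its variables can be arranged in levels such that each binary constraint leads from a level to the next.
\item All constraints between two given levels have the same symbol, so that the instance spells a word.
\item \emph{First} occurs only on the lowest level, and \emph{Last} only on the highest.
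\item If both marks occur, then the word is in $\mathcal L$.
\end{itemize}
So $\Csp(\Delta)$ is in $\NE$ and is equivalent to $\mathcal L$, and it is in NP if $\mathcal L$ is. Now apply Proposition~\ref{prop:qf}. The last statement follows from Ladner's theorem~\cite{Ladner}.
\end{proof}

\begin{cor}
The set of quantifier-free set constraint languages over $F$ whose CSP is in P is not recursively enumerable, where languages are given by their defining formulas.
\end{cor}
\begin{proof}
By the time hierarchy theorem, fix a set $\mathcal L$ of non-empty words in $\mathrm{DTIME}(2^{O(n)})\setminus\mathrm P$. For a Turing machine $M'$, let $\mathcal L_{M'}$ be the set of $u\in\mathcal L$ such that $M'$ halts on the empty input within $|u|$ steps. This set is in P if and only if $M'$ does not halt. All our constructions are effective when a machine and its time bound are given. So from $M'$ we can compute a quantifier-free language whose CSP is equivalent to $\mathcal L_{M'}$.
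\end{proof}

\section{Concluding Remarks}

With a constant, one binary constructor, negation and local variables, the set CSPs are exactly the CSPs in $\NE$. In particular, the tractable ones comprise all tractable CSPs. No effective list of tractable classes in the style of $\mathcal{EI}$ can be complete for these languages, even for the quantifier-free ones.

A language that expresses every CSP in NP cannot have its own CSP in NP. Gadgets increase the number of constraints only by a constant factor. By the encoding in Theorem~\ref{thm:rich}, all of NP would then be contained in $\mathrm{NTIME}(n^e)$ for a fixed $e$, which contradicts the nondeterministic time hierarchy theorem~\cite{Cook}.

We leave two questions open. First, is every CSP in NP equal, and not just equivalent, to the CSP of a quantifier-free language? Second, which CSPs arise when all constructors are unary or constant? Our proof needs the binary constructor both to join histories and to compare the names of variables with a new number at every step.

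\begin{thebibliography}{99}
\small
\bibitem{Aiken} A.~Aiken. Set constraints: results, applications and future directions. In \emph{Proceedings of PPCP}, 1994.
\bibitem{AKVW} A.~Aiken, D.~Kozen, M.~Vardi, and E.~Wimmers. The complexity of set constraints. In \emph{Proceedings of CSL}, 1993.
\bibitem{AKW} A.~Aiken, D.~Kozen, and E.~Wimmers. Decidability of systems of set constraints with negative constraints. \emph{Information and Computation}, 122(1):30--44, 1995.
\bibitem{BGW} L.~Bachmair, H.~Ganzinger, and U.~Waldmann. Set constraints are the monadic class. In \emph{Proceedings of LICS}, 1993.
\bibitem{BBHS} M.~Bodirsky, D.~Bradley-Williams, E.~Hrushovski, and C.~Spiess. A non-dichotomy for CSPs of stable $\omega$-categorical structures. arXiv:2610.19940, 2026.
\bibitem{BG} M.~Bodirsky and M.~Grohe. Non-dichotomies in constraint satisfaction complexity. In \emph{Proceedings of ICALP}, 2008.
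\bibitem{BH} M.~Bodirsky and M.~Hils. Tractable set constraints. \emph{Journal of Artificial Intelligence Research}, 45:731--759, 2012. arXiv:1104.1045.
\bibitem{BCKRT} C.~Bourgaux, D.~Carral, M.~Kr\"otzsch, S.~Rudolph, and M.~Thomazo. Capturing homomorphism-closed decidable queries with existential rules. In \emph{Proceedings of KR}, 2021.
\bibitem{Bulatov} A.~Bulatov. A dichotomy theorem for nonuniform CSPs. In \emph{Proceedings of FOCS}, 2017.
\bibitem{CP} W.~Charatonik and L.~Pacholski. Negative set constraints with equality. In \emph{Proceedings of LICS}, 1994.
\bibitem{Cook} S.~Cook. A hierarchy for nondeterministic time complexity. \emph{Journal of Computer and System Sciences}, 7(4):343--353, 1973.
\bibitem{DJ} T.~Drakengren and P.~Jonsson. Reasoning about set constraints applied to tractable inference in intuitionistic logic. \emph{Journal of Logic and Computation}, 8(6):855--875, 1998.
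\bibitem{EN} E.~A. Emerson and K.~Namjoshi. On model checking for non-deterministic infinite-state systems. In \emph{Proceedings of LICS}, 1998.
\bibitem{FV} T.~Feder and M.~Vardi. Homomorphism closed vs.\ existential positive. In \emph{Proceedings of LICS}, 2003.
\bibitem{GR} S.~Guzm\'an-Pro and J.~Rydval. The polynomial hierarchy and $\omega$-categorical CSPs. arXiv:2604.24539, 2026.
\bibitem{Ladner} R.~Ladner. On the structure of polynomial time reducibility. \emph{Journal of the ACM}, 22(1):155--171, 1975.
\bibitem{MO} K.~Marriott and M.~Odersky. Negative Boolean constraints. \emph{Theoretical Computer Science}, 160:365--380, 1996.
\bibitem{NO} J.~Ne\v{s}et\v{r}il and P.~Ossona de Mendez. Tree-depth, subgraph coloring and homomorphism bounds. \emph{European Journal of Combinatorics}, 27(6):1022--1041, 2006.
\bibitem{PY} C.~Papadimitriou and M.~Yannakakis. A note on succinct representations of graphs. \emph{Information and Control}, 71(3):181--185, 1986.
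\bibitem{RT} S.~Rudolph and M.~Thomazo. Characterization of the expressivity of existential rule queries. In \emph{Proceedings of IJCAI}, 2015.
\bibitem{Schnoebelen} P.~Schnoebelen. Verifying lossy channel systems has nonprimitive recursive complexity. \emph{Information Processing Letters}, 83(5):251--261, 2002.
\bibitem{Stefansson} K.~Stef\'ansson. Systems of set constraints with negative constraints are NEXPTIME-complete. In \emph{Proceedings of LICS}, 1994.
\bibitem{Stockmeyer} L.~Stockmeyer. \emph{The Complexity of Decision Problems in Automata Theory and Logic}. PhD thesis, MIT, 1974.
\bibitem{Zhuk} D.~Zhuk. A proof of the CSP dichotomy conjecture. \emph{Journal of the ACM}, 67(5), 2020.
\end{thebibliography}

\end{document}
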